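# Sharp Gain Bounds for Nearly Negative Imaginary State Feedback in SISO Systems of Arbitrary Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to plant-dependent constants, how closely static state feedback of limited gain can bring a controllable single-input single-output linear plant to being negative imaginary. This yields the least gain needed for robust stability against a matched uncertainty made of colocated modes with damping ratios at least $\zeta$ and bounded total DC gain. Suppose the plant has positive high-frequency gain and no zero at the origin or in the open right half-plane. As $\zeta\to0$, the least static gain stays bounded for relative degree $r\le2$. It has order $\zeta^{-1+9/(5r)}$ for odd $r\ge3$ and $\zeta^{-1+9/(5r-1)}$ for even $r\ge4$. With stable linear dynamic state feedback, the least $H_\infty$ gain has order $\zeta^{-1/3}$ for $r=3$ and $\zeta^{-1/3}\log^{4/3}(1/\zeta)$ for $r\ge4$. If the sign or zero condition fails, the least static gain has order $1/\zeta$.

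**Keywords.** Negative imaginary systems, feedback equivalence, fundamental limitations, robust control.

## I. INTRODUCTION

Negative imaginary (NI) systems theory [3], [4] deals with the robust control of flexible structures whose force actuators and position sensors are colocated. A stable scalar system is NI if its Nyquist plot for positive frequencies never rises above the real axis. Under a DC gain condition, such a system stays stable in positive feedback with any number of colocated modes, however lightly damped.

Shi, Petersen and Vladimirov [1] asked when state feedback can produce an NI closed loop. For plants of relative degree one or two without a zero at the origin, their answer is controllability together with the weakly minimum phase property. They used this to stabilize plants with a matched strictly negative imaginary (SNI) uncertainty. Their later paper [2] treats mixed relative degrees and shows that relative degree at most two is necessary. Khong, Zhao and Lanzon [5, Theorem 8] proved that a stable closed loop must be NI if it tolerates every SNI uncertainty with $\Delta(\infty)\ge0$ and $\Delta(0)\le\gamma$. Related synthesis results with a prescribed degree of stability appear in [6], [7].

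These results leave open how much of the benefit survives outside the class in [1]. A single first-order lag in the input channel already gives a mechanical plant relative degree three. On the other hand, physical modes have some damping ratio $\zeta>0$, so a small violation of the NI property is tolerable. Stability tests that allow violations are given in [8], [9]. It is also classical that high gain suppresses matched uncertainty [10], and here the small-gain theorem shows that a gain of order $1/\zeta$ is enough. Sharp orders over all static feedbacks were recently obtained for a different quantity, the transient prefactor [11]. We know of no earlier lower bound on the rate at which the gain must grow as $\zeta\to0$.

In this paper, we find this rate for every controllable single-input single-output (SISO) plant with nonzero output under static state feedback. If the high-frequency gain is negative, or there is a zero at the origin or in the open right half-plane, the small-gain order $1/\zeta$ cannot be improved. If the only obstruction is a relative degree $r\ge3$, the least gain is a fractional power of $1/\zeta$. For $r=3,4,5,6$, the exponents are $2/5$, $10/19$, $16/25$ and $20/29$. For these plants, we also find the exact rate for stable linear dynamic controllers of unrestricted order.

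Section II collects preliminaries. Sections III and IV bound the violation of the NI property under static and dynamic feedback, with the results stated in Theorems 1 and 2. Section V converts these into the robust stabilization result, Theorem 3. Section VI gives examples, one of which shows that the static exponents need the SISO assumption. Section VII concludes the paper.

**Notation:** $\Re$ and $\Im$ denote real and imaginary parts. CRHP is the closed right half-plane, $Q$ is the closed first quadrant, and $\Gamma_\rho$ is the quarter circle in $Q$ from $\rho$ to $j\rho$. A real-rational function is stable if it is proper and has no poles in the CRHP. Its $H_\infty$ norm is $\|\cdot\|_\infty$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the plant and, from Section V on, on $\gamma$. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. PRELIMINARIES

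**Definition 1** (NI and SNI Systems [3]). A stable scalar $R(s)$ is NI if $\Im R(j\omega)\le0$ for all $\omega>0$. It is SNI if the inequality is strict.

**Definition 2** (NI Defect). The NI defect of a stable scalar $R(s)$ is
$$\nu(R)=\sup_{\omega\ge0}\frac{\Im R(j\omega)}{1+|R(j\omega)|}\in[0,1).\tag{1}$$

Thus $R$ is NI exactly when $\nu(R)=0$. The defect is similar in purpose to the indices of [9].

**Lemma 1.** Let $R$ be stable and strictly proper, and let $\nu(R)\le\nu<1$. Then
$$\Im R(s)\le\nu(1+|R(s)|),\qquad s\in Q.\tag{2}$$
Consequently, at points of $Q$ where $W=1/R$ is finite,
$$-\sin\arg W(s)\le\nu(1+|W(s)|).\tag{3}$$

*Proof.* Assume $R\not\equiv0$. The set $U=\{v:\Im v>\nu(1+|v|)\}$ is convex and unbounded. The set $R(Q\cup\{\infty\})$ is compact. By the open mapping theorem, its boundary lies in the image of the two half-axes and $\infty$, which misses $U$. Hence $U$ is either contained in this compact set or disjoint from it. Since $U$ is unbounded, it is disjoint. ∎

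**Lemma 2** (Classical Inequalities [13], [14]).

1. (Landau) The product $\prod_i\max(1,|p_i|)$ is at most the Euclidean norm of the coefficient vector of $\prod_i(s+p_i)$.

2. (Schwarz–Pick) If $f$ is holomorphic with $\Re f>0$ in the interior of $Q$, then for $s$ in that interior and $\sigma>0$,
$$|f(s)|\le h(s/\sigma)\,|f(\sigma+j\sigma)|,\qquad h(z)=\frac{|z^2+2j|^2}{4\,\Re z\,\Im z}\ge4.\tag{4}$$

3. (Poisson–Jensen) If $f\not\equiv0$ is rational and bounded on $\Re s\ge\sigma$, and $\Re s_1>\sigma$, then
$$\log|f(s_1)|\le\frac1\pi\int_{\mathbb R}\frac{\Re s_1-\sigma}{|\sigma+j\omega-s_1|^2}\log|f(\sigma+j\omega)|\,d\omega.\tag{5}$$

Inequality (4) follows from the unit disc estimate $|f(v)|\le|f(0)|(1+|v|)/(1-|v|)$ with $v=(z^2-2j)/(z^2+2j)$.

## III. NEARLY NEGATIVE IMAGINARY CLOSED LOOPS UNDER STATIC STATE FEEDBACK

Consider the plant
$$\dot x=\mathcal Ax+\mathcal B(u+w),\qquad y=\mathcal Cx,\tag{6}$$
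where $x\in\mathbb R^n$ and $u,w,y\in\mathbb R$. We always assume that $(\mathcal A,\mathcal B)$ is controllable and $\mathcal C\ne0$. Write
$$a(s)=\det(sI-\mathcal A),\qquad N(s)=\mathcal C\operatorname{adj}(sI-\mathcal A)\mathcal B=b\prod_{i=1}^m(s-z_i).$$
The $z_i$ are the zeros, $b\ne0$ is the high-frequency gain, and $r=n-m$ is the relative degree.

**Definition 3.** The plant (6) is *admissible* if $b>0$ and it has no zero at the origin or in the open right half-plane.

A *controller* is a law $u=K(s)x$ with $K$ stable and minimally realized. Its *gain* is $\|K\|_\infty$, and it is *static* if $K$ is constant. The closed-loop transfer function from $w$ to $y$ is
$$R=N/d,\qquad d(s)=a(s)-K(s)\operatorname{adj}(sI-\mathcal A)\mathcal B.\tag{7}$$
The controller is stabilizing exactly when $d$ has no zero in the CRHP. By controllability, $K\mapsto K\operatorname{adj}(sI-\mathcal A)\mathcal B$ is a linear bijection from constant rows onto polynomials of degree less than $n$.

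Let $\nu_s(k)$ be the infimum of $\nu(R)$ over static stabilizing controllers of gain at most $k$. Let $\nu_d(k)$ be the infimum when dynamic controllers are also allowed. A change of state coordinates alters gains by a bounded factor, so it does not affect the orders below. For $r\ge3$, put
$$q=r-2,\qquad \eta=\begin{cases}5q,&r\text{ even},\\5q+1,&r\text{ odd},\end{cases}\qquad \alpha_r=1+\frac9\eta.\tag{8}$$

In the next two subsections, $K$ is static and stabilizing with gain at most $k$, where $k\ge1$. We write $\nu=\nu(R)$, $W=d/N$ and
$$d(s)=\prod_{i=1}^n(s+p_i),\qquad \Re p_i>0,\qquad |p_1|\le\dots\le|p_n|.$$
By Landau's inequality, $M:=\prod_i\max(1,|p_i|)\le Ck$.

Along $\Gamma_\rho$, the argument of $d$ increases by $\sum_i\arg(j\rho+p_i)$. A real $p_i$ contributes a number in $(0,\pi/2)$, and a conjugate pair contributes a number in $(0,\pi)$. Moreover, $\arg(j\rho+p)$ is within $2|p|/\rho$ of $\pi/2$ if $|p|\le\rho$, and within $2\rho/|p|$ of $\arg p$ if $\rho\le|p|$.

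Fix $T=8n\max(1,|z_1|,\dots,|z_m|)$. For $\rho\ge T$, the argument of $W$ changes along $\Gamma_\rho$ by
$$\theta(\rho)=\sum_{i=1}^n\arg(j\rho+p_i)-\frac{m\pi}2-\sum_{i=1}^m\arg\Big(1-\frac{z_i}{j\rho}\Big).\tag{9}$$
For $m<i\le n$ and $\rho_i=T\max(1,|p_i|)$, we have
$$\theta(\rho_i)\ge\frac{(i-m)\pi}2-\frac\pi4,\qquad \max_{\Gamma_{\rho_i}}|W|\le C\rho_i^{\,i-1-m}\prod_{l\ge i}\max(1,|p_l|).\tag{10}$$
Indeed, each $p_l$ with $|p_l|\le|p_i|$ contributes at least $\pi/2-2/T$. The remaining $p_l$ are closed under conjugation, so their total contribution is nonnegative. The last sum in (9) has modulus at most $1/4$. The second estimate follows from $|W|\le C\rho^{-m}\prod_l(\rho+|p_l|)$ on $\Gamma_\rho$.

### A. Inadmissible Case

**Lemma 3.** If the plant is not admissible, then $\nu\ge c/k$.

*Proof.* By (3), it is enough to find a point of $Q$ where $-\sin\arg W\ge1/2$ and $|W|\le CM$.

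**Case 1.** $b<0$. Use (10) with $i=m+1$. Along $\Gamma_{\rho_i}$, the argument of $W$ starts at $\pi$ and passes through $5\pi/4$, while $|W|\le CM$.

**Case 2.** $b>0$ and some zero has positive real part. If such a zero is nonreal, take a fixed small circle around a zero in the interior of $Q$. On it, $|W|\le CM$, and $\arg W$ takes every value by the argument principle.

Otherwise, let $z$ be the largest positive zero, with multiplicity $l$. Traverse a small upper semicircle about $z$, starting on the right, where $W>0$. The argument of $(s-z)^{-l}$ falls by $l\pi$. Since $|z+p_i|\ge z$, the radius can be chosen independently of $K$ so that the other factors change the argument by less than $\pi/4$. Hence $\arg W$ passes through $-\pi/2$, and again $|W|\le CM$.

**Case 3.** $b>0$, no zero has positive real part, and the origin is a zero of multiplicity $l\ge1$. Let $\rho=\delta\min(1,|p_l|)$ for a small constant $\delta$. Then $W(\rho)>0$. Along $\Gamma_\rho$, the factor $s^{-l}$ changes the argument by $-l\pi/2$. The $p_i$ with $|p_i|<|p_l|$ contribute at most $(l-1)\pi/2$, and all other factors contribute $O(\delta)$. Hence $\arg W$ passes through $-\pi/4$.

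Finally, $\rho+|p_i|$ is at most $(2\rho/\delta)\max(1,|p_i|)$ for $i\le l$, and at most $2\max(1,|p_i|)$ for $i>l$. Since $|N|\ge c\rho^l$ on $\Gamma_\rho$, we get $|W|\le CM$. ∎

### B. Case of Relative Degree Three or More

**Lemma 4.** If $b>0$ and $r\ge3$, then $\nu\ge ck^{-\alpha_r}$.

*Proof.* For $\rho\ge T$ we have $W(\rho)>0$. By (3) and continuity along $\Gamma_\rho$, for $0\le\phi\le\pi/2$,
$$\theta(\rho)\ge\pi+\phi\quad\Longrightarrow\quad\sin\phi\le\nu\Big(1+\max_{\Gamma_\rho}|W|\Big).\tag{11}$$
Put
$$\mu=\nu M,\qquad L=\prod_{i\le m+2}\max(1,|p_i|),\qquad F=M/L,\qquad\Omega=\max(1,|p_{m+3}|).$$
Applying (10) with $i=m+3$, and then (11), gives $1\le C\nu F\Omega^2$. Thus $\mu>0$ and
$$\Omega\ge c(L/\mu)^{1/2}.\tag{12}$$
We will prove
$$M\ge c\mu^{-\eta/9},\tag{13}$$
which rearranges to $\nu\ge cM^{-\alpha_r}$ and gives the lemma.

Since $M\ge1$, we may assume that $\mu$ is smaller than a suitable constant. If $L\ge\mu^{-1/9}$, then (12) gives $M\ge L\Omega^q\ge c\mu^{-(5q+1)/9}$, and (13) holds. So assume $L<\mu^{-1/9}$. Then $|p_{m+2}|\le L<\Omega=|p_{m+3}|$. We call the $q$ numbers $p_{m+3},\dots,p_n$ *fast*. They are closed under conjugation. Define
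$$\Phi(s)=\prod_{i\ge m+3}(1+s/p_i),\qquad\tau=\sum_{i\ge m+3}\frac{\Re p_i}{|p_i|^2}.$$

**Step 1: the fast poles cause little phase lag.** Let $\rho=L^{1/2}\mu^{-1/3}$. Then $L/\rho\le\mu^{5/18}$ and $\rho/\Omega\le C\mu^{1/6}$, so $TL\le\rho\le\Omega$. On $\Gamma_\rho$ we have $|W|\le CF\rho^2$, and $\nu F\rho^2=\mu^{1/3}$. Hence (11) gives
$$\theta(\rho)\le\pi+C\mu^{1/3}.\tag{14}$$
In (9), a fast real $p$ contributes $\arctan(\rho/p)$. A fast pair contributes
$$\arg(|p|^2-\rho^2+2j\rho\Re p)\ge\arctan(2\rho\Re p/|p|^2).$$
Since $\arctan v\ge v/2$ on $[0,2]$, it follows that
$$\theta(\rho)\ge\pi-CL/\rho+\tau\rho/2.$$
Comparison with (14) yields
$$\tau\le C(\mu^{1/3}/\rho+L/\rho^2)\le C\mu^{2/3}.\tag{15}$$

**Step 2: little phase lag forces a high crossing frequency.** By (10), (14) and continuity, $\theta(\omega)=5\pi/4$ for some $\omega\in[\rho,T\Omega]$. At this frequency,
$$W(j\omega)=-b^{-1}F\omega^2\Phi(j\omega)\,(1+O(L/\rho)).$$
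Thus $\arg\Phi(j\omega)$ is within $\pi/12$ of $\pi/4$ modulo $2\pi$, and $|\Phi(j\omega)|\le2\Im\Phi(j\omega)$.

Split $\Phi$ into real linear and quadratic factors with constant term one. At $j\omega$, each has modulus at most $(1+T)^2$ and imaginary part in $[0,\tau\omega]$. Hence $\Im\Phi(j\omega)\le C\tau\omega$, and so $|W(j\omega)|\le CF\tau\Omega^3$. By (3) and (15),
$$1/\sqrt2\le\mu+C\mu^{5/3}\Omega^3.$$
Therefore $\Omega\ge c\mu^{-5/9}$.

**Step 3: parity.** If $q$ is even, then $M\ge\Omega^q$ proves (13). If $q$ is odd, some fast $p_i$ is real. By (15), it is at least $1/\tau\ge c\mu^{-2/3}$. Hence
$$M\ge c\Omega^{q-1}\mu^{-2/3}\ge c\mu^{-(5q+1)/9}.\qquad∎$$

### C. Construction of the Controllers

Suppose the plant is admissible. Let $\pm j\beta_i$ be its distinct imaginary zeros. Factor $N=bN_0N_1N_2$ into monic polynomials, where $N_0$ is Hurwitz, $N_1=\prod_i(s^2+\beta_i^2)$, and $N_2$ contains the remaining copies of repeated imaginary zeros. Put
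$$Z(s)=\sum_i\frac{s^2}{s^2+\beta_i^2}.$$
This function is real on the imaginary axis. It plays the role of the lossless part of the construction in [1].

For $\lambda\ge1$ and $l\in\{1,2\}$, the function $((s+\lambda)^l+Z)/s$ has real part at least one in the CRHP, away from its poles. Hence
$$H_{l,\lambda}=\frac1{(s+\lambda)^l+Z}\tag{16}$$
is stable. It equals $\lambda^{-l}$ at the origin, vanishes at $\pm j\beta_i$, and has negative imaginary part at every other positive frequency.

**Lemma 5.** Suppose the plant is admissible. Let $V$ be real-rational with no poles in the CRHP, and let $1/(V+Z)$ be stable and strictly proper. Suppose $1\le F\le k$ and
$$|FV(j\omega)-(j\omega)^r|\le k(1+\omega)^{r-1},\qquad\omega\ge0.\tag{17}$$
Then there are stabilizing controllers of gain at most $Ck$ whose closed loops converge in $H_\infty$ norm to $b/(F(V+Z))$. They can be taken static if $V$ is a polynomial.

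*Proof.* For $0<\epsilon\le1$, let
$$d(s)=FN_0(s)N_2(s+\epsilon)N_1(s)(V(s)+Z(s)).$$
This has no poles or zeros in the CRHP, since $N_1Z$ is a polynomial that is nonzero at $\pm j\beta_i$. By (17), $|d(j\omega)-a(j\omega)|\le Ck(1+\omega)^{n-1}$.

If $V$ is a polynomial, a constant $K$ of norm at most $Ck$ therefore satisfies (7). Otherwise, choose a constant row $K_*$ with $K_*\operatorname{adj}(sI-\mathcal A)\mathcal B=(s+1)^{n-1}$, and take
$$K(s)=\frac{a(s)-d(s)}{(s+1)^{n-1}}K_*.$$
In both cases,
$$R=\frac b{F(V+Z)}\cdot\frac{N_2(s)}{N_2(s+\epsilon)}.$$
On the imaginary axis, the second factor has modulus at most one. As $\epsilon\to0$, it tends to one uniformly outside any neighbourhood of the points $\pm j\beta_i$. The first factor vanishes at these points, so the product converges uniformly. ∎

**Lemma 6.** Suppose the plant is admissible, and let $V_*=(s+1)^2$. Suppose $1/V$ is stable and strictly proper, and $\|1/V-1/V_*\|_\infty$ is below a sufficiently small constant. Then $H=1/(V+Z)$ is stable and strictly proper, $\|H\|_\infty\le C$, and
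$$\Im H(j\omega)\le C\max\{0,\Im(1/V(j\omega))\}.$$

*Proof.* Let $S=V_*H_{2,1}$. Both $S$ and $ZS$ are stable, and
$$1+Z/V=S^{-1}\big(1+ZS(1/V-1/V_*)\big).$$
Hence $|1+Z/V|\ge c$ in the CRHP. The claims follow from $H=(1/V)/(1+Z/V)$ and from the identity $\Im H=\Im(1/V)/|1+Z/V|^2$ on the imaginary axis. ∎

**Lemma 7.** Suppose the plant is admissible and $r\ge3$. For all large $k$, some static stabilizing controller of gain at most $k$ gives $\|R\|_\infty\le C/k$ and $\sup_{\omega\ge0}\Im R(j\omega)\le Ck^{-\alpha_r}$.

*Proof.* For large $t$, set $\Omega=t^5$, $\tau=t^{-6}$ and $V=(s+1)^2\Phi$, where
$$\Phi(s)=(1+\tau s)^{q-2\lfloor q/2\rfloor}\prod_{i=1}^{\lfloor q/2\rfloor}\Big(1+\tau s+\frac{s^2}{i^2\Omega^2}\Big).\tag{18}$$
With $F=(\lfloor q/2\rfloor!)^2t^\eta$, the polynomial $FV$ is monic of degree $r$ and has coefficients $O(F)$.

For $\omega\ge\Omega/2$, every factor of $\Phi(j\omega)$ has modulus at least $\tau\omega\ge1/(2t)$. The $i$th quadratic factor has modulus at least $1/(2i)$ unless $|\omega/\Omega-i|<1/2$, which happens for at most one $i$. The linear factor has modulus at least one. Thus $|1/V(j\omega)|\le Ct/\Omega^2=Ct^{-9}$.

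For $0\le\omega\le\Omega/2$, every factor has real part in $[3/4,1]$ and imaginary part $\tau\omega\le1/t$. Hence
$$\Re(1/\Phi)\ge\tfrac12,\qquad|\Im(1/\Phi)|\le C\tau\omega,\qquad|1/\Phi-1|\le C\omega/\Omega.$$
It follows that
$$\Im\frac1{V(j\omega)}\le-\frac\omega{(1+\omega^2)^2}+\frac{C\tau\omega}{1+\omega^2}.\tag{19}$$
The right side is positive only if $1+\omega^2\ge c/\tau$. It is then at most $C\tau^{3/2}=Ct^{-9}$.

These estimates also show that $\|1/V-1/V_*\|_\infty\to0$ as $t\to\infty$. Lemmas 5 and 6 give a static controller of gain $O(F)$ with $\|R\|_\infty\le C/F$ and $\Im R(j\omega)\le Ct^{-9}/F\le CF^{-\alpha_r}$. Choose $t$ so that $F$ is a small constant multiple of $k$. ∎

**Remark 1.** The exponent comes from balancing two violations of the NI property. The phase lag of the fast poles causes one of size $\tau^{3/2}/F$, and their resonances cause one of size $1/(F\tau\Omega^3)$. Lemma 4 shows that no other pole placement improves the order.

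### D. Main Theorem

**Theorem 1.** For the controllable SISO plant (6) and all sufficiently large $k$:

1. If the plant is admissible and $r\le2$, then $\nu_s(k)=0$.
2. If the plant is admissible and $r\ge3$, then $\nu_s(k)\asymp k^{-\alpha_r}$. Here $\alpha_r=5r/(5r-9)$ for odd $r$ and $\alpha_r=(5r-1)/(5r-10)$ for even $r$.
3. If the plant is not admissible, then $\nu_s(k)\asymp1/k$.

*Proof.* For Statement 1, apply Lemma 5 with $V=(s+1)^r$ and $F=1$. The limit $bH_{r,1}$ is NI. Statement 2 follows from Lemmas 4 and 7. The lower bound in Statement 3 is Lemma 3. For the upper bound, the choice $d=(s+t)(s+1)^{n-1}$ has gain $O(t)$ and gives $\|R\|_\infty\le C/t$. ∎

**Remark 2.** When the imaginary zeros are simple, the infimum in Statement 1 is attained. This is essentially the SISO case of the sufficiency result in [1]. For repeated imaginary zeros, we claim only that the infimum is zero.

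## IV. NEARLY NEGATIVE IMAGINARY CLOSED LOOPS UNDER DYNAMIC STATE FEEDBACK

We now allow stable controllers of any order. Counting poles no longer gives a bound, so we use Poisson integrals, in the tradition of [12].

**Lemma 8.** For any plant (6) and all large $k$, we have $\nu_d(k)\ge ck^{-3}$ if $r=3$, and $\nu_d(k)\ge ck^{-3}\log^4k$ if $r\ge4$.

*Proof.* Let $K$ be stabilizing with gain at most $k$. Put $P=(sI-\mathcal A)^{-1}\mathcal B$ and $G=N/a$, so that $R=G/(1-KP)$. Enlarge the constant $T$ so that, in the CRHP and for $|s|\ge T$,
$$|KP|\le\frac{Tk}{16|s|},\qquad\Big|\frac{s^rG}b-1\Big|\le\frac1{16}.\tag{20}$$

If $r=3$, then $|s^3R/b-1|<1/4$ on $\Gamma_{Tk}$. Along this arc, $\arg(1/R)$ starts at $0$ or $\pi$ and increases by more than $5\pi/4$. It therefore passes through $5\pi/4$, and (3) gives $\nu(R)\ge ck^{-3}$.

Now let $r\ge4$ and $\nu=\max(\nu(R),k^{-3})$. We may assume $\nu\le1/k$. Put
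$$\sigma=\frac{\kappa k}{\log^2k},\qquad s_1=\sigma+j\sigma,\qquad X=|R(s_1)|+2\nu.$$
The constants in Steps 1 to 3 are independent of $\kappa$, provided $k$ is large in terms of $\kappa$.

**Step 1: a growth bound.** Let $g=2\nu+jR$. By (2), on $Q$,
$$\Re g\ge\nu-\nu|R|\ge\nu-2\nu^2-\nu|g|>-\nu|g|.$$
Thus $g\ne0$ and $|\arg g|<\pi/2+\arcsin\nu\le(1+\nu)\pi/2$. Applying (4) to $g^{1/(1+\nu)}$ gives, in the interior of $Q$,
$$|R(s)|\le2Xh(s/\sigma)^{1+\nu}.\tag{21}$$

**Step 2: a large set on which $R$ is small.** Let $f=(1-KP)s/(s+k)$. By (20), $|f|\le T$ on $\Re s\ge\sigma/2$, and $|f(Tk)|\ge1/2$. Apply (5) to $f/T$ on this half-plane, at the point $Tk$. The kernel is at least $c/k$ for $|\omega|\le k$, so
$$\int_{-k}^k\log\frac T{|f(\sigma/2+j\omega)|}\,d\omega\le Ck.$$
The part of $[-k,k]$ where $|f|<k^{-1/2}$ thus has length at most $t=C_1k/\log k$, for some constant $C_1$.

For large $k$ we have $\sigma\le t\le k$. Hence there is a set $E\subset[-t,t]$ of length at least $t$ on which $|1-KP|\ge|f|\ge k^{-1/2}$. Since $r\ge4$,
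$$|R(\sigma/2+j\omega)|\le Ck^{1/2}\sigma^{-4}\le k^{-13/4}\le k^{-1/4}X,\qquad\omega\in E.\tag{22}$$

**Step 3: a bound on $X$.** Apply (5) to $R/X$ on the same half-plane, at $s_1$. The kernel is at least $c\sigma/t^2$ on $E$. By (22), the contribution of $E$ is at most $-c(\sigma/t)\log k\le-c\kappa$.

Outside $E$, (21) and conjugate symmetry give
$$\log|R/X|\le\log2+2\log h(1/2+j|\omega|/\sigma).$$
The right side is positive and grows only logarithmically at $\omega=0$ and at infinity. After rescaling $\omega$ by $\sigma$, its integral against the kernel is an absolute constant. Hence
$$\log(|R(s_1)|/X)\le C-c\kappa.$$
Fix $\kappa$ so large that $|R(s_1)|\le X/2$. Then $X\le4\nu$.

**Step 4: evaluation at a fixed point.** At $s_0=T+jT$, (20) gives $|R(s_0)|\ge c/k$. Also, $h(s_0/\sigma)\le C\sigma^2$ and $\sigma^{2\nu}\le C$. By (21), $c/k\le C\nu\sigma^2$, so $\nu\ge ck^{-3}\log^4k$. For large $k$ this exceeds $k^{-3}$, and therefore $\nu=\nu(R)$. ∎

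**Lemma 9.** Suppose the plant is admissible and $r\ge3$. For all large $k$, there is a stabilizing controller of gain at most $k$ with $\|R\|_\infty\le C/k$ and
$$\sup_{\omega\ge0}\Im R(j\omega)\le\begin{cases}Ck^{-3},&r=3,\\Ck^{-3}\log^4k,&r\ge4.\end{cases}$$

*Proof.* For large $t$, let
$$\ell=\lfloor(q-1)\log_2t\rfloor,\qquad\lambda=\ell/2+q+1,\qquad F=\lambda2^{-\ell}t^q.$$
Then $\lambda t\le F<2\lambda t$. Take $V=(s+1)^2\Phi$, where now
$$\Phi(s)=\frac{(1+s/t)^{q+1}}{1+\lambda s/t}\left(\frac{1+s/t}{1+s/(2t)}\right)^\ell.$$
Write $v=\omega/t\ge0$.

We first bound the imaginary part. The choice of $\lambda$ cancels the linear term of $\log\Phi$. Hence $|\log\Phi(j\omega)|\le C\lambda^2v^2$ for $\lambda v\le1/2$. For all $v$, we have $|1/\Phi(j\omega)|\le1+\lambda v$. Together, these give $|1/\Phi(j\omega)-1|\le C\lambda^2v^2$ for all $v$. Since $1/V_*$ is NI,
$$\Im(1/V(j\omega))\le\|1/V-1/V_*\|_\infty\le C\lambda^2/t^2.\tag{23}$$

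Next, we show that
$$|F\Phi(j\omega)-(j\omega)^q|\le CF(1+\omega)^{q-1}.\tag{24}$$
For $v\ge2\lambda$, this follows from
$$F\Phi(s)=s^q\frac{(1+t/s)^{\ell+q+1}}{(1+2t/s)^\ell(1+t/(\lambda s))}=s^q\big(1+O(\lambda t/|s|)\big).$$
For $v\le2\lambda$ we have $\omega\le2F$, so it suffices to show $|\Phi(j\omega)|\le C(1+\omega)^{q-1}$. If $1\le v\le2\lambda$, then
$$|\Phi(j\omega)|\le Cv^q2^\ell/\lambda\le C\omega^{q-1}.$$
If $v\le1$, then $1+v^2\le4^v$ and $t^v\le1+tv$, so
$$|\Phi(j\omega)|\le C(1+v^2)^{\ell/2}\le Ct^{(q-1)v}\le C(1+\omega)^{q-1}.$$
This proves (24), and hence (17) with $CF$ in place of $k$.

By (23) and Lemmas 5 and 6, some stabilizing controller of gain $O(F)$ gives $\|R\|_\infty\le C/F$ and
$$\Im R(j\omega)\le C\lambda^2/(t^2F)\le C\lambda^4/F^3.$$
If $r=3$, then $\lambda=2$, and we take $t=ck$. If $r\ge4$, then $\lambda\asymp\log t$, and we take $t=ck/\log k$. ∎

Lemmas 8 and 9 together give the following result.

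**Theorem 2.** Suppose the controllable SISO plant (6) is admissible. Then, for large $k$, the least defect over stable linear controllers satisfies
$$\nu_d(k)\asymp k^{-3}\quad(r=3),\qquad\nu_d(k)\asymp k^{-3}\log^4k\quad(r\ge4).$$
The lower bounds also hold without admissibility.

## V. CONTROL OF SYSTEMS WITH LIGHTLY DAMPED SNI UNCERTAINTY

Fix $\gamma>0$. For $\zeta>0$, let $\mathcal D_\zeta$ be the set of finite sums
$$\Delta(s)=\sum_i\frac{\psi_i\omega_i^2}{s^2+2\zeta_i\omega_is+\omega_i^2},\qquad\omega_i>0,\quad\zeta_i\ge\zeta,\quad\psi_i\ge0,\quad\sum_i\psi_i\le\gamma.$$
The number of modes and their frequencies are unrestricted. Each nonzero member is SNI with $\Delta(\infty)=0$ and $\Delta(0)\le\gamma$, so it belongs to the uncertainty class of [1].

A controller is *$\zeta$-robust* if it stabilizes (6) with $w=\Delta(s)y$ for every $\Delta\in\mathcal D_\zeta$. Equivalently, it is stabilizing and $1-R\Delta$ has no CRHP zero for any such $\Delta$. Let $k_s(\zeta)$ be the infimum of the gains of static $\zeta$-robust controllers. Let $k_d(\zeta)$ be the infimum when stable dynamic controllers are allowed.

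**Lemma 10.** A $\zeta$-robust controller satisfies
$$\gamma\Im R(j\omega)\le2\zeta(1+\gamma|R(j\omega)|),\qquad\omega>0.\tag{25}$$
Conversely, a stabilizing controller is $\zeta$-robust if $\gamma R(0)<1$ and
$$\gamma\Im R(j\omega)<2\zeta(1-\gamma|R(j\omega)|)\tag{26}$$
at every $\omega>0$ where $\Im R(j\omega)>0$.

*Proof.* **Necessity.** As in [5], we destabilize with a single mode. Suppose (25) fails at $\omega$. It is enough to solve
$$\psi R(j\omega)=1-v^2+2j\zeta'v$$
with $0<\psi\le\gamma$, $v>0$ and $\zeta'\ge\zeta$. The mode with weight $\psi$, frequency $\omega/v$ and damping ratio $\zeta'$ then gives $R\Delta=1$ at $j\omega$.

If $\gamma\Re R<1$, take $\psi=\gamma$ and $v=\sqrt{1-\gamma\Re R}\le1+\gamma|R|$. Then $\zeta'=\gamma\Im R/(2v)>\zeta$. If $\gamma\Re R\ge1$, let $\psi$ increase towards $1/\Re R$. Then $v\to0$ and $\zeta'\to\infty$, so a solution again exists.

**Sufficiency.** For $v\ge0$ and $\zeta'\ge\zeta$, let $D=1/(1-v^2+2j\zeta'v)$. Then $-\Im D\ge2\zeta v|D|^2$ and $1-|1/D|\le\min(1,v^2)\le v$. Hence
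$$\max(0,|D|^2-|D|)\le-\Im D/(2\zeta).\tag{27}$$
This inequality defines a convex set containing zero. It therefore holds for $D=\Delta(j\omega)/\gamma$ whenever $\Delta\in\mathcal D_\zeta$ and $\omega\ge0$.

Suppose $R\Delta=1$ at $j\omega$ with $\omega>0$. Since $\Delta$ is SNI, $\Im R>0$. Dividing (27) by $|D|^2$ gives $1-\gamma|R|\le\gamma\Im R/(2\zeta)$, contrary to (26). At $\omega=0$, we have $R\Delta<1$. Since $\mathcal D_\zeta$ is closed under multiplication by numbers in $[0,1]$, the Nyquist plot of $R\Delta$ avoids $[1,\infty)$. The loop is thus stable. ∎

**Theorem 3.** Fix the controllable SISO plant (6) and $\gamma>0$. The following hold as $\zeta\to0$.

1. If the plant is admissible and $r\le2$, then $k_s(\zeta)$ is bounded.
2. If the plant is admissible and $r\ge3$, then
$$k_s(\zeta)\asymp\begin{cases}\zeta^{-1+9/(5r)},&r\text{ odd},\\\zeta^{-1+9/(5r-1)},&r\text{ even},\end{cases}\qquad k_d(\zeta)\asymp\begin{cases}\zeta^{-1/3},&r=3,\\\zeta^{-1/3}\log^{4/3}(1/\zeta),&r\ge4.\end{cases}$$
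3. If the plant is not admissible, then $k_s(\zeta)\asymp1/\zeta$.

*Proof.* By (25), a $\zeta$-robust controller has $\nu(R)\le C\zeta$. Inverting the bounds of Lemmas 3, 4 and 8 gives all the lower bounds.

The controllers of Lemmas 7 and 9, and the one used for Statement 3 of Theorem 1, have $\|R\|_\infty\le C/k$. For large $k$, Lemma 10 shows that they are $\zeta$-robust once $\gamma\sup_{\omega\ge0}\Im R(j\omega)<\zeta$. This gives the upper bounds in Statements 2 and 3.

For Statement 1, fix $\lambda\ge1$ with $\gamma b\lambda^{-r}<1/4$. By Lemma 5, static controllers of bounded gain approximate the NI function $R_0=bH_{r,\lambda}$ arbitrarily well. The set of $\omega\ge0$ with $\gamma|R_0(j\omega)|\ge1/4$ is compact, and $\Im R_0<0$ on it. For a close enough approximation $R$, it follows that $\Im R>0$ only where $\gamma|R|\le1/2$ and $\gamma\Im R<\zeta$. Also, $\gamma R(0)<1$, so Lemma 10 applies. ∎

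**Remark 3.** The robust stabilization theorem of [1, Section V] needs the extra hypothesis $b>0$ in the SISO case. The plant $\dot x=-(u+w)$, $y=x$ meets its stated hypotheses. By Statement 3, however, no static gain works for all SNI uncertainties in its class. The reason is that $w$ enters the normal form multiplied by $b$. The feedback equivalence theorem of [1] is unaffected, because there the input transformation absorbs $b$.

## VI. ILLUSTRATIVE EXAMPLES

### A. A Chain of Integrators

For $y^{(r)}=u+w$, Theorem 3 gives the following orders.

| $r$ | 1, 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $k_s(\zeta)$ | bounded | $\zeta^{-2/5}$ | $\zeta^{-10/19}$ | $\zeta^{-16/25}$ | $\zeta^{-20/29}$ |

For $r=4$, the design (18) gives $d(s)=(s+1)^2(s^2+t^4s+t^{10})$. It has gain of order $t^{10}$ and tolerates damping ratios of order $t^{-19}$. Its own fast poles are lightly damped, with damping ratio $1/(2t)$.

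### B. Two Copies Can Need Less Gain Than One

Consider two uncoupled plants $y_i^{(5)}=u_i+w_i$, with $w_i=\Delta_iy_i$ and independent $\Delta_1,\Delta_2\in\mathcal D_\zeta$. Each alone needs a static gain of order $\zeta^{-16/25}$. We show that a joint static controller needs only $O(\zeta^{-5/8})$, which is of smaller order.

Let $\Omega=t^5$, $\xi=1/t$ and
$$\Psi(z)=\begin{bmatrix}z^3+1+\xi(z^2+z/3+14)&5z^2-10z\\-5z^2+10z&z^3+99\end{bmatrix}.$$
A static state feedback of gain $O(t^{15})$ gives $R(s)^{-1}=(s+1)^2\Omega^3\Psi(s/\Omega)$.

The odd part of $\det\Psi$ is $\xi z(z^2+3)(z^2+11)$. As $\xi\to0$, the even part tends coefficientwise to $e(z^2)$, where $e(v)=v^3+25v^2+100v+99$. Since $e(0)=99$, $e(-3)=-3$ and $e(-11)=693$, the zeros of the even and odd parts are simple, imaginary and interlacing for large $t$. By the Hermite–Biehler theorem [15], $\det\Psi$ is Hurwitz.

On the imaginary axis, the odd part has modulus at least $c\xi$ near the zeros of $e(z^2)$, and the even part has modulus at least $c(1+|z|^6)$ elsewhere. Hence $\|\Psi(jv)^{-1}\|\le Ct$ for all real $v$.

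The matrix $\Psi(0)$ is diagonal and positive definite, and $\Psi'(0)$ is skew-symmetric up to $O(\xi)$. For $0\le v\le c$, we can therefore write $\Psi(jv)^{-1}=Y(v)+O(\xi v+v^2)$ with $Y=Y^*\ge cI$. With $\omega=\Omega v$, the argument used for (19) gives
$$\Omega^3\frac{R-R^*}{2j}\le\left(-\frac{c\omega}{(1+\omega^2)^2}+\frac{Ct^{-6}\omega}{1+\omega^2}+\frac C{\Omega^2}\right)I\le Ct^{-9}I.$$
For $v\ge c$, we have $\Omega^3\|R(j\omega)\|\le Ct^{-9}$. Thus $\|R\|_\infty\le Ct^{-15}$, and $(R-R^*)/(2j)\le Ct^{-24}I$ for all $\omega\ge0$.

Suppose $y=R(j\omega)w$ and $w_i=\Delta_i(j\omega)y_i$ for some $w\ne0$. Multiply (27) for channel $i$ by $\gamma^2|y_i|^2$, add the two inequalities, and divide by $\|w\|^2$. This gives
$$1-\gamma\|R\|_\infty\le Ct^{-24}/\zeta.$$
This is false for small $\zeta$ when $t$ is a large multiple of $\zeta^{-1/24}$. Scaling the uncertainties from zero, no closed-loop pole can then cross the imaginary axis. The pair is therefore robustly stabilized with gain $O(\zeta^{-5/8})$.

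## VII. CONCLUSION AND FUTURE WORK

We have determined how far NI state feedback design extends beyond the class in [1] for controllable SISO plants with matched modal uncertainty. Under static feedback, an inadmissible plant allows no improvement in order over the small-gain theorem. An admissible plant of relative degree $r\ge3$ saves a power of $1/\zeta$, and the saving shrinks as $r$ grows. For these plants, stable linear dynamic feedback attains the exponent $1/3$, with an unavoidable logarithmic factor when $r\ge4$.

The bounds are sharp in order, but we have not found the best constants. The rates for dynamic controllers of a fixed order remain open. So do the rates for multivariable plants, which by Section VI-B can differ from the SISO rates at the same relative degree.
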